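# Sharp sample rates and oracle complexity of the Anderson-accelerated stochastic extragradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many samples the Anderson step costs in the Anderson(1)-SEG algorithm of Qu, Bian and Chen for pseudomonotone stochastic variational inequalities. The step is biased, because its coefficient and its direction come from the same sample. We show that the effect of this bias is governed by the exponent $\tau>\frac12$ of the safeguard. For regular sample rates $\{S_k\}$, almost sure convergence on all problems is equivalent to $\sum S_k^{-1}<\infty$ if $\tau>1$, and to $\sum S_k^{-1/2}<\infty$ if $\tau\le1$. When the latter condition fails, the iterates can escape to infinity on a planar problem with a unique solution. On bounded sets, with constant batch size and a uniformly drawn output iterate, the exact oracle complexity for a mean squared residual $\varsigma$ is $\Theta(\varsigma^{-1-1/\tau})$ if $\tau<1$ and $\Theta(\varsigma^{-2})$ if $\tau>1$. Finally, one additional batch per iteration restores the bound $\mathcal O(\varsigma^{-2})$ for every $\tau>\frac12$.

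## 1 Introduction

Given a closed convex set $X\subseteq\mathbb R^n$ and a random operator $T(\xi,\cdot):\mathbb R^n\to\mathbb R^n$ with mean $H(x):=\mathbb E[T(\xi,x)]$, the stochastic variational inequality ${\rm SVI}(X,H)$ asks for $x^*\in X$ with
$$\langle H(x^*),x-x^*\rangle\ge0,\qquad\forall x\in X.$$
Its solution set ${\rm SOL}(X,H)$ is assumed nonempty. For a fixed $\gamma\in(0,1]$, accuracy is measured by the residual $r(x):=\|P_X(x-\gamma H(x))-x\|$. For iterates $\{x_k\}$ we put
$$\mathcal R_N:=\frac1N\sum_{k<N}\mathbb E[r(x_k)^2].$$
This is the mean squared residual of a uniformly drawn iterate, and it dominates $\min_{k<N}\mathbb E[r(x_k)^2]$.

### 1.1 Stochastic approximation

The stochastic extragradient (SEG) method of Iusem et al. [8] replaces $H$ at iteration $k$ by averages of $S_k$ samples. For pseudomonotone $H$, it converges almost surely when $\sum S_k^{-1}<\infty$, and it reaches tolerance $\varsigma$ with $\mathcal O(\varsigma^{-2})$ samples, up to logarithms. A line search was added in [9], where an empirical process argument costs a factor $n$. Recently, Xiao et al. [17] obtained $\mathcal O(\varsigma^{-2})$ on compact sets for a restarted line search with a uniformly drawn output.

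### 1.2 Anderson acceleration with noisy evaluations

Anderson acceleration [1] has been studied with inaccurate evaluations in [15] and for stochastic optimization in [16]. To obtain global convergence, one often accepts the $i$-th Anderson step only if a residual is below a multiple of $i^{-\tau}$. The safeguards of [7, 18] use $\tau>1$. Qu, Bian and Chen [12] showed that $\tau>\frac12$ is enough for their deterministic extragradient method with Anderson(1) acceleration.

In [13], the same authors proposed a stochastic version, Anderson(1)-SEG. They proved almost sure convergence when $\sum S_k^{-1/2}<\infty$, and an oracle bound $\mathcal O(n^2\varsigma^{-3})$, up to logarithms, which they describe as optimal. Both guarantees are weaker than those of SEG, and the exponents in them do not depend on $\tau$. Yet their experiments, with $\tau=0.6$, also succeed with nearly linear sample rates. We therefore ask whether the Anderson step really needs more samples than SEG, and if so, how many.

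Correlation between a step size and its direction is a known source of bias, for example for Polyak steps [11] and for preconditioners [10]. The random super-relaxations of [4] avoid it through an independence assumption. For Anderson(1)-SEG we show that the bias does not cancel, and we determine how much of it the safeguard lets through. Our contributions are as follows.

1. We give a necessary and sufficient condition on regular sample rates for almost sure convergence (Theorem 4.2). The condition of [13] is necessary exactly when $\tau\le1$.
2. For $\tau\ne1$, bounded $X$ and $S_k\equiv S$, we prove that the worst-case value of $\mathcal R_N$ has the exact order
$$N^{-1}+S^{-1}+\min\{S^{-1/2},N^{-\tau}\}$$
(Theorem 4.3). For $\tau=0.6$ the complexity is $\Theta(\varsigma^{-8/3})$, which is better than the bound of [13] and worse than that of SEG. For $\tau<\frac34$, a slowdown persists for the best iterate on linear monotone problems (Theorem 4.4).
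3. We recover the guarantees of SEG on arbitrary $X$, with constants independent of $n$. This can be done by taking $\tau>1$ (Theorem 3.1) or by drawing a third batch (Theorem 3.3).

Section 2 collects standard tools. Section 3 recalls the algorithm and proves the upper bounds. Section 4 constructs the worst-case examples.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $P_X$ for the projection onto $X$, and a.s. for almost surely. The letters $c,C$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. The operator $H$ is *pseudomonotone* on $X$ if $\langle H(x),y-x\rangle\ge0$ implies $\langle H(y),y-x\rangle\ge0$ for all $x,y\in X$. If $H$ is also continuous, then ${\rm SOL}(X,H)$ is closed and convex [6].

**Lemma 2.1** [2, 6]. *The map $P_X$ is nonexpansive, and $\langle x-P_X(x),y-P_X(x)\rangle\le0$ for $x\in\mathbb R^n$ and $y\in X$. For $t\in(0,\gamma]$, the fixed points of $x\mapsto P_X(x-tH(x))$ form ${\rm SOL}(X,H)$, and*
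$$\|P_X(x-tH(x))-x\|\ge\frac t\gamma\, r(x),\qquad\forall x\in\mathbb R^n.$$

**Lemma 2.2** [14]. *Let $v_k,u_k,a_k,a_k'$ be nonnegative and adapted to $\{\mathcal F_k\}$. Suppose that a.s. $\sum(a_k+a_k')<\infty$ and $\mathbb E[v_{k+1}|\mathcal F_k]\le(1+a_k)v_k-u_k+a'_k$. Then a.s. $v_k$ converges and $\sum u_k<\infty$.*

**Lemma 2.3** [3]. *If $\{Z_j\}$ is a real martingale with $Z_0=0$, and $0<c_1\le c_2\le\cdots$, then*
$$\mathbb P\Big(\sup_j|Z_j|/c_j>1\Big)\le\sum_j c_j^{-2}\,\mathbb E[(Z_j-Z_{j-1})^2].$$

If $\bar Z$ is the mean of $S$ independent copies of a centered random vector $Z$, expanding the powers gives
$$\mathbb E\|\bar Z\|^2=S^{-1}\mathbb E\|Z\|^2,\qquad \mathbb E\|\bar Z\|^4\le3S^{-2}\mathbb E\|Z\|^4.\tag{2.1}$$

## 3 The algorithm and its convergence analysis

### 3.1 Framework of the algorithm

For a batch $\xi^k=\{\xi_j^k\}_{j=1}^{S_k}$, let $H_{\xi^k}(x):=S_k^{-1}\sum_jT(\xi^k_j,x)$.

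**Algorithm 1** (Anderson(1)-SEG [13]). Fix $x_0\in X$, $\nu>0$, $\gamma\in(0,1]$, $\rho\in(0,1)$, $\mu\in(0,1/\sqrt3)$, $\tau>\frac12$, $M\ge1$ and $\theta_0=1$. For $k=0,1,\dots$:

- **Step 1.** Draw batches $\xi^k,\eta^k$ of size $S_k$. If $P_X(x_k-\gamma H_{\xi^k}(x_k))=x_k$, keep $x_k$ and $\theta_k$ and go to the next iteration (an *idle step*).
- **Step 2.** Take the largest $t_k\in\{\gamma\rho^j:j\ge0\}$ for which $y_{k+0.5}=P_X(x_k-t_kH_{\xi^k}(x_k))$ satisfies
$$t_k\|H_{\xi^k}(x_k)-H_{\xi^k}(y_{k+0.5})\|\le\mu\|x_k-y_{k+0.5}\|.$$
- **Step 3.** Set $y_{k+1}=P_X(x_k-t_kH_{\eta^k}(y_{k+0.5}))$, $F_k=y_{k+0.5}-x_k$, $\tilde F_k=y_{k+1}-x_k$, and
$$\beta_k=\frac{\langle F_k,F_k-\tilde F_k\rangle}{\|F_k-\tilde F_k\|^2}\qquad(\beta_k=0\text{ if }F_k=\tilde F_k).$$
- **Step 4.** If $\frac12<\beta_k\le M+1$ and $\|\tilde F_k\|<\nu\theta_k^{-\tau}$, set $b_k=\beta_k$ and $\theta_{k+1}=\theta_k+1$ (an *Anderson step*). Otherwise set $b_k=1$ and $\theta_{k+1}=\theta_k$. Put $x_{k+1}=x_k+b_k\tilde F_k$.

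In [13] the coefficient is $\alpha_k=1-\beta_k$, and the tests on it read $\|\tilde F_k\|<\|F_k\|$ and $|\alpha_k|\le M$. They agree with Step 4, because $\|F_k\|^2-\|\tilde F_k\|^2=(2\beta_k-1)\|F_k-\tilde F_k\|^2$. At idle steps we put $t_k=\gamma$, $y_{k+0.5}=y_{k+1}=x_k$ and $b_k=1$.

The following assumptions hold throughout. They are those of [13], without its condition on $\{S_k\}$ and its normalization $L(\xi)\ge1$.

**Assumption 1.** $H$ is pseudomonotone on $X$.

**Assumption 2.** $T(\xi,\cdot)$ is $L(\xi)$-Lipschitz on $\mathbb R^n$, with $\mathbb E[L(\xi)^4]<\infty$ and $\mathbb E\|T(\xi,0)\|^4<\infty$.

**Assumption 3.** All samples are independent copies of $\xi$.

Let $\mathcal F_k$ be generated by the batches drawn before iteration $k$, and write $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_k]$. Put $\bar L=\mathbb E[L(\xi)]$ and $\tilde L_k=S_k^{-1}\sum_jL(\xi_j^k)$. Every $t\le\mu/\tilde L_k$ passes the test of Step 2, so
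$$t_k\ge\min\{\gamma,\rho\mu/\tilde L_k\}.\tag{3.1}$$
The number of backtracks therefore has bounded mean, and the expected number of oracle calls is of order $\sum_{k<N}S_k$. The oracle errors are
$$\epsilon_1^k=(H_{\xi^k}-H)(x_k),\quad\epsilon_2^k=(H_{\eta^k}-H)(y_{k+0.5}),\quad\epsilon_3^k=(H_{\xi^k}-H)(y_{k+0.5}).$$

### 3.2 Convergence analysis

Fix $x^*\in{\rm SOL}(X,H)$, let $V(x):=1+\|x-x^*\|^2$, and define
$$q_k=\frac{(1-3\mu^2)t_k^2}{2\gamma^2}r(x_k)^2,\qquad e_k=t_k^2\big(\|\epsilon_1^k\|^2+3\|\epsilon_2^k\|^2+3\|\epsilon_3^k\|^2\big).$$
Let $\zeta_k=2t_k\langle\epsilon_2^k,x^*-y_{k+0.5}\rangle$, except that $\zeta_k=0$ at idle steps.

Inequality (3.2) below is that of [9, 13]. To bound $\epsilon_3^k$, we compare $y_{k+0.5}$ with a noise-free point, as is also done in [17]. We then sum over all trial step sizes.

**Lemma 3.1.** *We have $\mathbb E[\zeta_k|\mathcal F_k,\xi^k]=0$, and*
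$$V(y_{k+1})\le V(x_k)-q_k+e_k+\zeta_k,\tag{3.2}$$
$$\mathbb E_kq_k\ge c\,r(x_k)^2,\qquad\mathbb E_ke_k\le\frac{CV(x_k)}{S_k},\qquad\mathbb E_k\zeta_k^2\le\frac{CV(x_k)^2}{S_k}.\tag{3.3}$$
*The constants depend only on the algorithm's parameters and on upper bounds for $\mathbb E[L(\xi)^4]$ and $\mathbb E\|T(\xi,x^*)\|^4$.*

***Proof.*** By Lemma 2.1,
$$\|F_k\|\ge\frac{t_k}\gamma r(x_k)-t_k\|\epsilon_1^k\|.\tag{3.4}$$
At an idle step this gives $q_k\le e_k$, which is (3.2).

At other steps write $x,z,y,t$ for $x_k,y_{k+0.5},y_{k+1},t_k$, and let $g=H_{\xi^k}(x)$ and $\tilde g=H_{\eta^k}(z)$. The projection inequalities for $y$ and $z$, together with $\langle H(z),z-x^*\rangle\ge0$, give
$$\begin{aligned}V(y)&\le V(x)-\|x-y\|^2+2t\langle\tilde g,z-y\rangle+\zeta_k\\&\le V(x)-\|F_k\|^2-\|z-y\|^2+2t\langle\tilde g-g,z-y\rangle+\zeta_k\\&\le V(x)-\|F_k\|^2+t^2\|\tilde g-g\|^2+\zeta_k.\end{aligned}$$
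By Step 2,
$$\|F_k-\tilde F_k\|\le t\|\tilde g-g\|\le\mu\|F_k\|+t\|\epsilon_2^k\|+t\|\epsilon_3^k\|.\tag{3.5}$$
These estimates and (3.4) prove (3.2).

The first bound in (3.3) follows from (3.1) and $\mathbb P(\tilde L_k\le2\bar L)\ge\frac12$. For the others, note that (2.1) gives
$$\mathbb E_k\|(H_{\xi^k}-H)(u)\|^4\le CV(u)^2/S_k^2$$
for every $\mathcal F_k$-measurable point $u$. Let $\bar z(t)=P_X(x_k-tH(x_k))$. Since $x^*=P_X(x^*-tH(x^*))$, we have $V(\bar z(t))\le CV(x_k)$ for $t\le\gamma$. Also $\|y_{k+0.5}-\bar z(t_k)\|\le\|\epsilon_1^k\|$. Hence $\mathbb E_k[V(y_{k+0.5})^2]\le CV(x_k)^2$.

Given $\mathcal F_k$ and $\xi^k$, the error $\epsilon_2^k$ is centered, with second moment at most $CV(y_{k+0.5})/S_k$. This proves the assertions on $\zeta_k$ and bounds the first two terms of $e_k$. Finally,
$$t_k^2\|\epsilon_3^k\|^2\le2\sum_{j\ge0}\rho^{2j}\|(H_{\xi^k}-H)(\bar z(\gamma\rho^j))\|^2+2(\tilde L_k+\bar L)^2\|\epsilon_1^k\|^2.$$
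The points $\bar z(\gamma\rho^j)$ are $\mathcal F_k$-measurable. Applying the Cauchy–Schwarz inequality to the last term, we see that the right-hand side has conditional mean at most $CV(x_k)/S_k$. ∎

Let $d_k=\nu\theta_k^{-\tau}$ at Anderson steps and $d_k=0$ otherwise. On every sample path,
$$\sum_{k<N}d_k\le\nu\sum_{i=1}^Ni^{-\tau},\qquad\sum_kd_k^2\le\nu^2\sum_{i\ge1}i^{-2\tau}<\infty.\tag{3.6}$$
An Anderson step can be estimated in two ways. The first is essentially that of [13].

**Lemma 3.2.** *For every $k$,*
$$V(x_{k+1})\le V(x_k)-\tfrac12q_k+(M+1)(e_k+Md_k^2)+b_k\zeta_k,\tag{3.7}$$
$$\sqrt{V(x_{k+1})}\le\sqrt{V(y_{k+1})}+Md_k.\tag{3.8}$$

***Proof.*** For (3.7), insert (3.2) into the identity
$$V(x_{k+1})=(1-b_k)V(x_k)+b_kV(y_{k+1})+b_k(b_k-1)\|\tilde F_k\|^2.\tag{3.9}$$
For (3.8), note that $\sqrt V$ is 1-Lipschitz and $\|x_{k+1}-y_{k+1}\|\le Md_k$. ∎

**Theorem 3.1.** *The iterates converge a.s. to a solution in each of the following cases:*

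*(i) $\sum S_k^{-1/2}<\infty$ (this case is due to [13]);*

*(ii) $\tau>1$ and $\sum S_k^{-1}<\infty$.*

*Moreover, if $\tau>1$, then for any sample rate*
$$\mathcal R_N\le\frac{CV(x_0)}N\exp\Big(C\sum_{k<N}\frac1{S_k}\Big).\tag{3.10}$$
*In particular, $S_k\equiv N$ gives the oracle complexity $\mathcal O(\varsigma^{-2})$.*

***Proof.*** In case (i), (3.3) and (3.7) give
$$\mathbb E_kV(x_{k+1})\le(1+CS_k^{-1/2})V(x_k)-c\,r(x_k)^2+C\,\mathbb E_kd_k^2,\tag{3.11}$$
and $\sum\mathbb E_kd_k^2$ has finite mean by (3.6).

If $\tau>1$, let $\Gamma_k=M\nu\sum_{i\ge\theta_k}i^{-\tau}$ and $U_k=(\sqrt{V(x_k)}+\Gamma_k)^2$. Since $\Gamma_{k+1}=\Gamma_k-Md_k$, (3.8) yields $U_{k+1}\le(\sqrt{V(y_{k+1})}+\Gamma_k)^2$. Expanding the square and using Lemma 3.1 and Jensen's inequality, we obtain
$$\mathbb E_kU_{k+1}\le(1+C/S_k)U_k-c\,r(x_k)^2.$$
Taking expectations and iterating proves (3.10).

In both cases, Lemma 2.2 shows that a.s. $r(x_k)\to0$ and $\|x_k-x^*\|$ converges; in case (ii) we also use that $\Gamma_k$ is monotone. As in [5], we apply this to a countable dense set of solutions, so that a.s. $\|x_k-x^*\|$ converges for all solutions simultaneously. Every cluster point has zero residual and is thus a solution. Hence it is the limit. ∎

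On bounded sets, the two estimates of Lemma 3.2 can be combined for every $\tau$.

**Theorem 3.2.** *Let $X$ be bounded. Then*
$$\mathcal R_N\le\frac CN\Big(1+\sum_{k<N}\frac1{S_k}+\min\Big\{\sum_{k<N}\frac1{\sqrt{S_k}},\ \sum_{i=1}^N\frac1{i^{\tau}}\Big\}\Big),$$
*where $C$ may also depend on the diameter of $X$. If $\sum S_k^{-1}<\infty$, then ${\rm dist}(x_k,{\rm SOL}(X,H))\to0$ a.s.*

***Proof.*** All iterates are within $M\nu$ of $X$, so $V(x_k)$ and $V(y_{k+1})$ are bounded. Summing (3.11) gives the bound with the first entry of the minimum. By (3.8), $V(x_{k+1})\le V(y_{k+1})+Cd_k$. Summing this and using Lemma 3.1 and (3.6) gives the second entry.

Now let $\sum S_k^{-1}<\infty$, and put $D_k={\rm dist}(x_k,{\rm SOL}(X,H))$. At iteration $k$, apply Lemma 3.1 with $x^*$ the solution nearest to $x_k$. The constants are uniform because $X$ is bounded. At every non-Anderson step,
$$D_{k+1}^2\le D_k^2-q_k+e_k+\zeta_k.\tag{3.12}$$
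By (3.3), the series $\sum e_k$ and $\sum\zeta_k$ converge a.s. Since $\sum{\rm Var}(\tilde L_k)<\infty$, (3.1) gives $\inf_k t_k>0$ a.s. By compactness, $D_k\to0$ along any subsequence on which $r(x_k)\to0$.

If there are finitely many Anderson steps, (3.12) gives $\sum q_k<\infty$, and we are done. Otherwise $\tilde F_k\to0$ along the Anderson steps. By (3.5) and (3.4), so do $F_k$ and $r(x_k)$, and hence so do $D_k$ and $D_{k+1}$. Summing (3.12) from the most recent Anderson step shows that the whole sequence $D_k$ tends to zero. ∎

The bias comes from the term $b_k\zeta_k$ in (3.7). It can be removed by sample splitting, a classical device that is used for preconditioners in [10].

**Theorem 3.3.** *Modify Algorithm 1 as follows. At every non-idle step, compute $b_k$ and $\theta_{k+1}$ as before, draw a third batch $\omega^k$ of size $S_k$, and set*
$$y'_{k+1}=P_X(x_k-t_kH_{\omega^k}(y_{k+0.5})),\qquad x_{k+1}=x_k+b_k(y'_{k+1}-x_k).$$
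*Then, for every $\tau>\frac12$, (3.10) holds, and $\sum S_k^{-1}<\infty$ implies a.s. convergence to a solution.*

***Proof.*** Lemma 3.1 applies to $y'_{k+1}$, with corresponding terms $e_k'$ and $\zeta_k'$. Since $b_k$ does not depend on $\omega^k$, we have $\mathbb E_k[b_k\zeta_k']=0$. At Anderson steps, $\|y'_{k+1}-x_k\|^2\le3d_k^2+e_k+e_k'$. Thus (3.9), with $y'_{k+1}$ in place of $y_{k+1}$, yields (3.11) with $S_k^{-1}$ in place of $S_k^{-1/2}$. We conclude as in Theorem 3.1. ∎

## 4 Worst-case examples

We identify $\mathbb R^2$ with $\mathbb C$. Our planar examples have $H(x)=-i\,c(x)x$ with $c(x)>0$. Such an operator is pseudomonotone, because $\langle H(x),y-x\rangle$ and $\langle H(y),y-x\rangle$ are both positive multiples of $-\langle ix,y\rangle$. On $\mathbb C$ or on the unit disc, the only solution is $0$. The mean field only rotates the iterate, and the bias will push it outward.

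Put $\sigma_k=S_k^{-1/2}$. When $\xi$ is standard normal, we write the means of the batches $\xi^k,\eta^k$ as $\sigma_ka_k$ and $\sigma_k\tilde a_k$. Then $a_k,\tilde a_k$ are independent standard normal variables.

### 4.1 Bias of the Anderson step

Write the rule of Steps 3 and 4 as $b_k=\mathsf b(F_k,\tilde F_k,\nu\theta_k^{-\tau})$. It satisfies $\mathsf b(zF,z\tilde F,|z|\Lambda)=\mathsf b(F,\tilde F,\Lambda)$ for complex $z\ne0$.

Let $a,\tilde a$ be independent standard normal variables, and let $p,w\in\mathbb C$ with $|w|=1$. For $F=p+aw$ and $\tilde F=p+\tilde aw$, the coefficient is $\beta=(m+a)/(a-\tilde a)$, where $m=\langle p,w\rangle$. Hence
$$\psi(m):=\mathbb E[\mathsf b(p+aw,p+\tilde aw,\infty)\,\tilde a]$$
depends only on $m$ and $M$.

**Lemma 4.1.** *The function $\psi$ is smooth, $\psi(0)=0$, and $\psi'(0)>\frac1{8\pi}$.*

***Proof.*** With $z=(m+\tilde a)/(m+a)$ we have $\beta=1/(1-z)$. Thus $\mathsf b-1=g(z)$, where $g(z)=z/(1-z)$ on $(-1,\frac M{M+1}]$ and $g=0$ elsewhere. If $\phi$ denotes the normal density, then
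$$\psi(m)=\iint g(v/u)\,(v-m)\,\phi(u-m)\phi(v-m)\,du\,dv.$$
This is smooth because $g$ is bounded, and it vanishes at $0$ by symmetry. Differentiation gives
$$\psi'(0)=\mathbb E\big[g(\tilde a/a)\,(\tilde a(a+\tilde a)-1)\big].$$
The ratio $\tilde a/a$ is Cauchy distributed and independent of $a^2+\tilde a^2$, whose mean is 2. Therefore
$$\pi\psi'(0)=\int_{-1}^{M/(M+1)}\frac{z(z^2+2z-1)}{(1-z)(1+z^2)^2}\,dz.$$
On $[-1,0]$ the integrand is at least $|z|/(1+z^2)^2$, whose integral is $\frac14$. On $[0,\sqrt2-1]$ it is at least $-z$, whose integral exceeds $-\frac18$. Beyond $\sqrt2-1$ it is positive. ∎

**Lemma 4.2.** *Fix a unit $w\in\mathbb C$ and $K,\varepsilon_1>0$. There is $\Lambda_0$ with the following property. Let $|p|\le K$ and $\Lambda\ge\Lambda_0$. Let $F,\tilde F$ be measurable functions of $(a,\tilde a)$ such that*
$$|F-p-aw|+|\tilde F-p-\tilde aw|\le1/\Lambda_0\quad\text{whenever }|a|,|\tilde a|\le\Lambda_0.$$
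*Then $|\mathbb E[\mathsf b(F,\tilde F,\Lambda)\tilde a]-\psi(\langle p,w\rangle)|\le\varepsilon_1$.*

***Proof.*** Otherwise there is a sequence of counterexamples with $\Lambda_0\to\infty$ along which $p$ converges. For almost every $(a,\tilde a)$ we have $a\ne\tilde a$, and the limiting $\beta$ is neither $\frac12$ nor $M+1$. At such points $\mathsf b$ converges to its value for the limiting $p$ and $\Lambda=\infty$. Dominated convergence gives a contradiction. ∎

### 4.2 Sample rates

We call $\{S_k\}$ *regular* if it is nondecreasing and $\sup_kS_{2k}/S_k<\infty$. This includes the polynomial–logarithmic rates used in [8, 9, 13].

**Theorem 4.1.** *Let $\tau\le1$, and let $\{S_k\}$ be regular with $\sum S_k^{-1/2}=\infty$. Then there are a problem on $X=\mathbb R^2$, with standard normal $\xi$ and a unique solution, and a point $x_0$, such that $\mathbb P(\|x_k\|\to\infty)>0$.*

***Proof.*** *Step 1: construction.* Let $\sigma(u)$ equal $\sigma_1$ on $[0,1]$, equal $\sigma_{2^j}$ at $u=2^j$, and be affine in between. By regularity, there is $C_1$ such that
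$$|\sigma'(u)|\le C_1\sigma(u)/u,\qquad C_1^{-1}\le\sigma(u)/\sigma_k\le C_1\quad(k\ge1,\ k/4\le u\le4k).$$
The function $\Sigma(u)=\int_0^u\sigma$ tends to infinity, and $\Sigma(u)\ge u\sigma(u)$.

Let $\kappa=\psi'(0)/2$. Choose $m_0>0$ such that $|\psi(m)-\psi'(0)m|\le\psi'(0)m/10$ on $[0,C_1m_0]$. For a small $\varepsilon>0$, fixed in Step 3, define for $u\ge1$
$$R(u)=1+\kappa m_0\varepsilon\ln\frac{\Sigma(u)}{\Sigma(1)},\qquad s(R(u))=\frac\varepsilon{\Sigma(u)},\qquad h(R(u))=\frac{m_0\varepsilon\sigma(u)}{\Sigma(u)}.$$
Since $R$ is an increasing bijection of $[1,\infty)$, this defines $s$ and $h$ on $[1,\infty)$. Extend them linearly to $[0,1]$ with $s(0)=h(0)=0$. With $w=e^{i\pi/4}$, set $T(\xi,0)=0$ and
$$\gamma T(\xi,x)=-\big(i\,h(|x|)+\xi\,s(|x|)\,w\big)\frac x{|x|}.$$
Direct differentiation gives $R'(u)=\kappa h(R(u))$ and, almost everywhere,
$$\frac{|R''(u)|}{R'(u)}=\kappa|h'(R(u))|\le\frac Cu,\qquad|s'(R(u))|=\frac1{\kappa m_0\Sigma(u)}.\tag{4.1}$$
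So Assumption 2 holds with $L(\xi)=C(1+|\xi|)$. Put $u_k=R^{-1}(|x_k|)$, with $u_k=0$ if $|x_k|<1$. We show that, with positive probability, $u_k$ is comparable to $k$ for all large $k$.

*Step 2: one iteration.* Let $k$ be large, and suppose that the event $A_k=\{k/2\le u_k\le2k\}$ holds. Put
$$\delta=\sigma_ks(|x_k|),\qquad p=i\,h(|x_k|)/\delta,\qquad m_k=\langle p,w\rangle=|p|/\sqrt2.$$
Then $m_0/C_1\le|p|\le C_1m_0$ and $\delta\le2C_1\varepsilon/k$. Since $\theta_k\le k+1$ and $\tau\le1$,
$$\nu\theta_k^{-\tau}/\delta\ge\nu/(4C_1\varepsilon).\tag{4.2}$$
Moreover, $R'\asymp\delta$ on $[k/4,4k]$. Hence $R^{-1}(|x|)=u_k+\mathcal O(k^{1/4})$ on any ball of radius $\mathcal O(\delta k^{1/4})$ around $x_k$.

On the event $G_k=\{|a_k|,|\tilde a_k|\le k^{1/4}\}$, (4.1) shows that both sampled operators are $\mathcal O(k^{-3/4})$-Lipschitz on such a ball. Thus $t_k=\gamma$ and, with $\hat x=x_k/|x_k|$,
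$$F_k=\delta\hat x\,(p+a_kw),\qquad\tilde F_k=\delta\hat x\,\big(p+\tilde a_kw+\mathcal O(k^{-1/2})\big).\tag{4.3}$$
Since $p$ is imaginary and $|x_k|\ge1$, we get
$$|x_{k+1}|-|x_k|=\delta\big(b_k\tilde a_k/\sqrt2+\mathcal O(k^{-1/2})\big).$$
Between $u_k$ and $u_{k+1}$ we have $R'=\kappa\delta|p|(1+\mathcal O(k^{-3/4}))$. Therefore, on $A_k\cap G_k$,
$$u_{k+1}-u_k=Y_k+\mathcal O(k^{-1/2}),\qquad Y_k:=\frac{b_k\tilde a_k}{\psi'(0)m_k}.\tag{4.4}$$

*Step 3: drift.* Apply Lemma 4.2 with $K=C_1m_0$ and $\varepsilon_1=\psi'(0)m_0/(10\sqrt2C_1)$. Fix $\varepsilon$ so that $\nu/(4C_1\varepsilon)\ge\Lambda_0$. By (4.2) and (4.3), for all large $k$ we have on $A_k$
$$|\mathbb E_kY_k-1|\le\tfrac15,\qquad\mathbb E_kY_k^2\le C.$$
Let $Z_j=\sum_{k=k_0}^{j-1}\mathbf 1_{A_k}(Y_k-\mathbb E_kY_k)$. Consider the event that $G_j$ holds and $|Z_j|\le j/10$ for all $j\ge k_0$. By Lemma 2.3 and the Gaussian tail bound, its probability given $\mathcal F_{k_0}$ is at least $1-C/k_0$.

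Take $k_0$ so large that this probability is positive and the error in (4.4) is at most $\frac1{10}$. If $|u_{k_0}-k_0|\le k_0/10$, then on this event induction gives
$$|u_j-j|\le\frac{k_0}{10}+\frac3{10}(j-k_0)+\frac j{10}\le\frac j2\qquad(j\ge k_0).$$
So every $A_j$ holds, and $|x_j|\to\infty$.

*Step 4: the first $k_0$ iterations.* Take $x_0=R(k_0)$ and $\bar h=h(x_0)\le C/k_0$. With positive probability, $|a_k|,|\tilde a_k|\le\bar h^2/s(1)$ for all $k<k_0$. On this event, as long as $|u_k-k_0|\le k_0/10$, both $F_k$ and $\tilde F_k$ are $\mathcal O(\bar h)$, and the radial component of $\tilde F_k$ is $\mathcal O(\bar h^2)$. This holds whatever the value of $t_k$. Each step therefore changes $|x_k|$ by $\mathcal O(\bar h^2)$ and $u_k$ by $\mathcal O(\bar h)$. The total change in $u_k$ is $\mathcal O(1)$, which is at most $k_0/10$ for large $k_0$. ∎

**Remark 4.1.** If the first $k_0$ terms of the sample rate are discarded, Step 4 is not needed, and the escape probability is at least $1-C/k_0$. When $\sum S_k^{-1}<\infty$, SEG converges a.s. on the same problem, by the proof of Theorem 3.1(ii) with $\Gamma_k=0$. In that case Theorem 3.2 also shows that a counterexample with a unique solution must have unbounded $X$.

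**Theorem 4.2.** *Let $\{S_k\}$ be regular. Algorithm 1 converges a.s. to a solution, for every problem satisfying Assumptions 1–3 and every $x_0\in X$, if and only if*
$$\sum_k\frac1{S_k}<\infty\quad\text{when }\tau>1,\qquad\qquad\sum_k\frac1{\sqrt{S_k}}<\infty\quad\text{when }\tfrac12<\tau\le1.$$

***Proof.*** By Theorems 3.1 and 4.1, it remains to exclude $\sum\sigma_k^2=\infty$. Take $X=\mathbb R$ and $\gamma T(\xi,x)=-\xi$ with standard normal $\xi$. Then $x_k=x_0+\sum_{j<k}b_j\sigma_j\tilde a_j$. Changing the sign of a pair $(a_j,\tilde a_j)$ changes none of the coefficients $b_k$. Conditionally on the pairs up to sign, the series thus has independent fair signs. Its squared terms sum to at least $\frac14\sum\sigma_j^2\tilde a_j^2$, which is a.s. infinite. By the three-series theorem, $x_k$ diverges a.s. ∎

### 4.3 Oracle complexity

From now on, $S_k\equiv S$. Let $\mathcal P$ be the class of problems, in any dimension and with any $x_0\in X$, such that $X$ lies in the unit ball, $\mathbb E[L(\xi)^4]\le1$ and $\mathbb E\|T(\xi,0)\|^4\le1$. Constants in this subsection depend only on the algorithm's parameters.

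Anderson steps may leave $X$, so we first bound the overshoot.

**Lemma 4.3.** *Let $X$ be the unit ball and $2(M+1)^2\ell\le1$. If $\gamma\|H_{\eta^j}(y_{j+0.5})\|\le\ell$ for all $j<k$, then ${\rm dist}(x_k,X)\le2(M+1)\ell$.*

***Proof.*** Suppose that $D={\rm dist}(x_j,X)\le2(M+1)\ell$, so that $b_jD\le1$. Write
$$x_{j+1}=\big[x_j+b_j(P_X(x_j)-x_j)\big]+b_j\big(y_{j+1}-P_X(x_j)\big).$$
The bracket has norm at most $1+D/2$, and the last term has norm at most $(M+1)\ell$. The claim follows by induction. ∎

**Lemma 4.4.** *There is a problem in $\mathcal P$, with $H$ linear and monotone, such that $r(x_0)\ge c$ and $\mathbb E[r(x_k)^2]\ge c/S$ for all $k$ and $S$.*

***Proof.*** Take $X=[-1,1]$, $x_0=1$ and $\gamma T(\xi,x)=\lambda(x-\xi)$, where $\xi$ is uniform on $[-1,1]$ and $\lambda>0$ is a small constant. Then $r(x)\ge\lambda|x|$ and $t_k=\gamma$. By Lemma 4.3, all steps have length $\mathcal O(\lambda)$. So $|x_k|\ge\frac12$ implies $|x_{k+1}|\ge\frac14$.

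By symmetry, the remaining case is $0\le x_k\le\frac12$. Here the projections are inactive, and idle steps have probability zero. Let $\bar\xi,\bar\eta$ be the two batch means. By (2.1), symmetry and the Paley–Zygmund inequality, the event $\{\bar\xi\le0,\ \bar\eta\ge1/(4\sqrt S)\}$ has probability at least $c$. On it, $\tilde F_k\ge\lambda(\bar\eta-x_k)$, and hence $x_{k+1}\ge\lambda/(8\sqrt S)$. ∎

In the next example the field is weak outside a thin sector. The bias keeps the iterate away from the solution, while the rotation carries it through the sector again and again.

**Example 4.1.** Let $X$ be the unit disc, $x_0=1$, and $\xi$ standard normal. Fix $m_0\in(0,1]$ with $\psi(m_0)>0$. Given constants $K\ge3$ and $\lambda,\vartheta,\varepsilon\in(0,1)$, let $w$ be the unit complex number in the first quadrant with ${\rm Im}\,w=m_0/K$. With $\arg x\in(-\pi,\pi]$, set
$$\delta=\varepsilon\min\{S^{-1/2},N^{-\tau}\},\qquad h(x)=K\delta+\lambda\max\{\vartheta-|\arg x|,0\},$$
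$$\gamma T(\xi,x)=-\big(i\,h(x)+\delta\sqrt S\,\xi w\big)x.$$

**Lemma 4.5.** *The constants can be chosen so that, for all sufficiently large $N$ and all $S$, Example 4.1 belongs to $\mathcal P$ and satisfies $\mathcal R_N\ge c\,\delta$.*

***Proof.*** We choose $\lambda$, then $K$, and then $\varepsilon$ and $\vartheta$. In this proof, $C$ and the constants in $\mathcal O(\cdot)$ depend only on $M$. Note that $\delta\to0$ and $N\delta^2\le N^{1-2\tau}\to0$ as $N\to\infty$, uniformly in $S$.

For large $N$, the map $x\mapsto h(x)x$ is $3\lambda$-Lipschitz. So the example is in $\mathcal P$ if $\lambda,\varepsilon\le\gamma/10$. Let $G_k$ be the event that $|a_j|,|\tilde a_j|\le\delta^{-1/4}$ for all $j\le k$. Since $N\le\delta^{-2}$, we have $\mathbb P(G_{N-1})\to1$. Put
$$h_k=h(x_k),\qquad f=ih_k+\delta a_kw,\qquad g=i\,h(y_{k+0.5})+\delta\tilde a_kw.$$
On $G_k$ we have $|f|,|g|\le2\lambda$. For small $\lambda$ we also have $t_k=\gamma$, and $|x_k|\le1+\mathcal O(\lambda)$ by Lemma 4.3. An idle step at $x_k\ne0$ requires ${\rm Im}f=0$, which has probability zero.

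*Step 1: the angle advances.* Projection onto the disc multiplies a point by a positive number. Hence, on $G_k$, there are positive $p_1,p_2=1-\mathcal O(\lambda)$ such that $y_{k+0.5}=p_1(1+f)x_k$ and
$$x_{k+1}/x_k=1-b_k+b_kp_2+b_kp_1p_2\,g(1+f)=1+\mathcal O(\lambda).\tag{4.5}$$
In particular, the iterates stay nonzero. We have $|h(y_{k+0.5})-h_k|\le2\lambda|{\rm Im}f|$ and
$${\rm Im}(g(1+f))=(1+{\rm Re}f)\,{\rm Im}\,g+{\rm Re}\,g\;{\rm Im}f.$$
It follows that
$$\arg(x_{k+1}/x_k)=b_kh_k(1+\mathcal O(\lambda))+\mathcal O\big(\delta K^{-1}(|a_k|+|\tilde a_k|)\big).$$
For small $\lambda$, we may therefore write $\arg(x_{k+1}/x_k)=\chi_k+v_k$, where
$$h_k/4\le\chi_k\le(M+2)h_k,\qquad|v_k|\le C\delta K^{-1}(|a_k|+|\tilde a_k|).$$
Set $v_k=0$ off $G_k$. Since $h_k\ge K\delta$, we can fix $K$ so large that $|\mathbb E_kv_k|\le h_k/20$.

The compensated angle $\Phi_k=\sum_{j<k}(\chi_j+\mathbb E_jv_j)$ then satisfies, on $G_k$,
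$$h_k/5\le\Phi_{k+1}-\Phi_k\le(M+3)h_k\le\vartheta.\tag{4.6}$$
The last inequality holds for $\lambda\le1/(2M+6)$ and large $N$. Modulo $2\pi$ we have $\arg x_k=\Phi_k+Z_k$, where $Z_k=\sum_{j<k}(v_j-\mathbb E_jv_j)$.

*Step 2: the radius stays bounded below.* Let
$$W_k=\delta\,{\rm Re}\,w\sum_{j<k}\big(b_j\tilde a_j-\mathbb E_j[b_j\tilde a_j]\big).$$
Both $Z_N$ and $W_N$ have variance $\mathcal O(N\delta^2)$. By Lemma 2.3, for large $N$ the event
$$E=G_{N-1}\cap\Big\{\max_{k\le N}|Z_k|\le\vartheta/10,\ \max_{k\le N}|W_k|\le\tfrac12\Big\}$$
has probability at least $\frac12$.

Suppose that $G_k$ holds and $|x_k|\le\frac12$. Then $p_1=p_2=1$, and $Q_k=\ln|x_k|-W_k$ satisfies
$$Q_{k+1}-Q_k=\delta\,{\rm Re}\,w\;\mathbb E_k[b_k\tilde a_k]+\mathcal O(h_k^2+\delta^{3/2}).\tag{4.7}$$
Since $\delta\le h_k\le1$, (4.6) shows that this increment is at least $-C_2(\Phi_{k+1}-\Phi_k)$, where $C_2$ depends only on $M$.

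If moreover $|\arg x_k|\ge2\vartheta$, then $h_k=h(y_{k+0.5})=K\delta$, and
$$\frac{F_k}{\delta x_k}=iK+a_kw,\qquad\frac{\tilde F_k}{\delta x_k}=(iK+\tilde a_kw)(1+f),\qquad\frac{\nu\theta_k^{-\tau}}{\delta|x_k|}\ge\frac\nu\varepsilon.$$
Here $\langle iK,w\rangle=m_0$. For a small fixed $\varepsilon$ and large $N$, Lemma 4.2 gives $\mathbb E_k[b_k\tilde a_k]\ge\psi(m_0)/2$. Since ${\rm Re}\,w\ge0.9$, (4.7) and (4.6) yield
$$Q_{k+1}-Q_k\ge\frac{\delta\psi(m_0)}4\ge\kappa(\Phi_{k+1}-\Phi_k),\qquad\kappa:=\frac{\psi(m_0)}{4(M+3)K}.$$

Let $J$ be the function equal to $-C_2$ on $B=2\pi\mathbb Z+[-4\vartheta,4\vartheta]$ and to $\kappa$ elsewhere. On $E$, the condition $|\arg x_k|<2\vartheta$ implies $[\Phi_k,\Phi_{k+1}]\subset B$. Hence, on $E$,
$$Q_{k+1}-Q_k\ge\int_{\Phi_k}^{\Phi_{k+1}}J\qquad\text{whenever }|x_k|\le\tfrac12.$$
Fix $\vartheta$ so that $8\vartheta C_2\le\min\{1,\kappa(2\pi-8\vartheta)\}$. Then the integral of $J$ over a period is nonnegative, and its integral over any interval is at least $-1$. So $\ln|x_k|$ falls by at most 2 during any run of indices with $|x_k|\le\frac12$. By (4.5), such a run starts at a radius of at least $\frac14$. Thus $|x_k|\ge\frac1{30}$ for all $k<N$ on $E$.

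*Step 3: counting revolutions.* On $E$, (4.6) gives $\Phi_{N-1}\ge(N-1)K\delta/5$. For each integer $j$ with $0\le2\pi j\le\Phi_{N-1}$, some $k<N$ satisfies $|\Phi_k-2\pi j|\le\vartheta/2$. For this $k$ we have $|\arg x_k|\le0.6\,\vartheta$, and so $h_k\ge0.4\,\lambda\vartheta$. The tangential component of the residual gives
$$r(x_k)\ge h_k|x_k|/2\ge\lambda\vartheta/150.$$
There are at least $(N-1)K\delta/(10\pi)$ such indices, which proves the lemma. ∎

**Theorem 4.3.** *Let $\tau\ne1$. Then, uniformly in $N,S\ge1$,*
$$\sup_{\mathcal P}\mathcal R_N\asymp\frac1N+\frac1S+\min\Big\{\frac1{\sqrt S},\frac1{N^\tau}\Big\}.$$
*Consequently, as $\varsigma\to0$, the least budget $NS$ that guarantees $\mathcal R_N\le\varsigma$ on $\mathcal P$ is*
$$\Theta(\varsigma^{-1-1/\tau})\quad\text{if }\tfrac12<\tau<1,\qquad\qquad\Theta(\varsigma^{-2})\quad\text{if }\tau>1.$$
*For $\tau=1$, this budget lies between $c\,\varsigma^{-2}$ and $C\varsigma^{-2}\ln\varsigma^{-1}$.*

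***Proof.*** The upper bound is Theorem 3.2, with $N^{-1}\ln(eN)$ in place of $N^{-\tau}$ when $\tau=1$. Lemma 4.4 gives the lower bounds $c/N$ and $c/S$. Lemma 4.5 gives the third term for large $N$, and for bounded $N$ that term is absorbed by $c/N$.

Tolerance $\varsigma$ therefore requires $N,S\ge c/\varsigma$, together with $S\ge c\,\varsigma^{-2}$ or $N\ge c\,\varsigma^{-1/\tau}$. For $\frac12<\tau<1$ this forces
$$NS\ge c\min\{\varsigma^{-3},\varsigma^{-1-1/\tau}\}=c\,\varsigma^{-1-1/\tau}.$$
Conversely, take $S\asymp\varsigma^{-1}$. Take $N$ of order $\varsigma^{-1/\tau}$, $\varsigma^{-1}\ln\varsigma^{-1}$ or $\varsigma^{-1}$ when $\tau<1$, $\tau=1$ or $\tau>1$, respectively. ∎

The last result shows that, for $\tau<\frac34$, the loss against SEG does not depend on averaging the residuals or on the lack of monotonicity. Its exponent exceeds 2, and it equals $\frac{13}6$ at $\tau=0.6$.

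**Theorem 4.4.** *Let $\frac12<\tau<\frac34$. There is $c>0$ such that, if $\varsigma$ is small and $NS\le c\,\varsigma^{-\frac43-\frac1{2\tau}}$, then some problem in $\mathcal P$ with linear monotone $H$ satisfies*
$$\min_{0\le k\le N}\mathbb E[r(x_k)^2]>\varsigma.$$

***Proof.*** Put $h=12\sqrt\varsigma$. The budget reads $NS\le c_2h^{-8/3-1/\tau}$, where $c_2$ is as small as we wish. By Lemma 4.4, we may assume $S\ge c_1h^{-2}$. We take $X$ to be the unit disc, $x_0=\frac14$ and $\gamma H(x)=-ihx$. Since $r(x)=h|x|$ for $|x|\le\frac12$, it suffices to keep $\frac18\le|x_k|\le\frac12$ for all $k\le N$ with probability at least $\frac12$.

If $S>h^{-2/3-1/\tau}$, then $N\le c_2h^{-2}$, and we use no noise. There are then no Anderson steps, and $|x_{k+1}|^2=(1-h^2+h^4)|x_k|^2$. This proves the claim in this case.

Otherwise let $\delta=\varepsilon h^{-2/3}/S$, so that $\varepsilon h^{1/\tau}\le\delta\le\varepsilon h^{4/3}/c_1$. In particular, $h^2/\delta\to0$ and $\delta/h\to0$. Let $w$ be the unit complex number with ${\rm Re}\,w<0$ and ${\rm Im}\,w=3\delta/(2h)$. Let $\xi$ take each of the values $\pm1$ with probability $p/(2S)$, and be $0$ otherwise. Here $0\le p\le p_1:=C_1h^2/\delta$. Set
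$$\gamma T(\xi,x)=-(ih+S\delta\xi w)x.$$

Denote the two batch sums by $a,\tilde a$, and put
$$f=ih+\delta aw,\qquad\tilde f=(ih+\delta\tilde aw)(1+f),\qquad b=\mathsf b(f,\tilde f,\infty).$$
Let $D=\ln|1+b\tilde f|$ on the event $G=\{|a|,|\tilde a|\le h/\delta\}$, and $D=0$ off $G$. On $G$,
$$D=\delta\,{\rm Re}\,w\;b\tilde a+\mathcal O(h^2),$$
with a constant that depends only on $M$.

If $a=0$ and $\tilde a=\pm1$, then
$$\langle f,f-\tilde f\rangle=-\tfrac32\delta^2\tilde a+\mathcal O(h^2\delta),\qquad|f-\tilde f|^2=\delta^2(1+o(1)).$$
So $b=\frac32+o(1)$ for $\tilde a=-1$, and $b=1$ for $\tilde a=1$. Outcomes with at least two nonzero samples contribute $\mathcal O(p^2)$ to $\mathbb E[\mathbf 1_Gb\tilde a]$. Hence
$$\mathbb ED=\big(\tfrac14+o(1)\big)\delta p+\mathcal O(h^2).$$
Fix $C_1$ so large that $\mathbb ED>0$ at $p=p_1$. At $p=0$ we have $\mathbb ED=\frac12\ln(1-h^2+h^4)<0$. By continuity, we can choose $p$ with $\mathbb ED=0$. Since $\mathbb E(S\delta\xi)^4\le C_1\varepsilon^3$, the problem is in $\mathcal P$ for a small fixed $\varepsilon$.

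Let $D_k$ be the independent copies of $D$ formed at the successive iterations. We have $N\le c_2\varepsilon^{-1}\delta h^{-2-1/\tau}$, which gives three estimates.

1. Since $N\,\mathbb ED^2\le CN\delta h^2\le C\delta^2h^{-1/\tau}\to0$, Lemma 2.3 shows that $\max_{k\le N}|\sum_{j<k}D_j|\le\ln2$ with probability tending to one.
2. The event $G$ fails in some iteration with probability at most $2Np^{h/\delta}$, which tends to zero.
3. An Anderson step needs a nonzero sample. The expected number of iterations with such a sample is at most $2Np_1\le2C_1c_2\varepsilon^{-1}h^{-1/\tau}$. For small $c_2$, this number is below $(\nu/(3h))^{1/\tau}-1$ with probability at least $\frac34$.

Suppose that all three favorable events occur. By induction, the projections are inactive, $t_k=\gamma$, and $|\tilde F_k|<3h<\nu\theta_k^{-\tau}$. Therefore $\ln|x_k|=\ln\frac14+\sum_{j<k}D_j$ for all $k\le N$, and the claim follows. ∎

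## 5 Conclusions

The safeguard exponent, which may be any number above $\frac12$ in the deterministic theory, determines the sampling cost of Anderson(1)-SEG. For $\tau>1$, the algorithm keeps the guarantees of SEG. For $\tau\le1$, the condition $\sum S_k^{-1/2}<\infty$ is necessary among regular sample rates. For $\tau<1$, the complexity on bounded sets rises to $\Theta(\varsigma^{-1-1/\tau})$. A third batch removes both losses.

Our lower bounds concern this algorithm, not all methods, and the complexity lower bounds assume a constant batch size. We have not determined whether the logarithm at $\tau=1$ is needed, nor the exact exponent for the best iterate when $\tau<1$.
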